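\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbP}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\qq}{\mathfrak q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\HS}{{\mathrm{HS}}}
\newcommand{\loc}[1]{[\![#1]\!]}
\newcommand{\scpr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diam}{diam}
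\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}

\title{Hamiltonian Monte Carlo of Any Trajectory Length Converges at the Langevin Rate, Uniformly in the Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exact Hamiltonian Monte Carlo with an arbitrary fixed integration time on lattice systems with finite range and bounded forces. These include spin models and pure gauge theories on compact connected groups, at every coupling. We prove that one step of the algorithm dissipates as much of the $L^\qq$ norm, $1<\qq<\infty$, as the Langevin diffusion does in unit time, up to constants independent of the volume. On compact groups the same holds for relative entropy. Hence the spectral gap of the algorithm is of the order of the Poincar\'e constant of the target, and its entropy contraction rate is of the order of the logarithmic Sobolev constant. In particular, strongly coupled lattice Yang--Mills theory is sampled in $O(\log\mathrm{volume})$ steps at every trajectory length.
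\end{abstract}

\noindent\textbf{Keywords:} Hamiltonian Monte Carlo, $L^\qq$ spaces, spectral gap, entropy, lattice gauge theory.

\section{Introduction}

Hamiltonian, or Hybrid, Monte Carlo (HMC) samples a target distribution $\mu$ with density proportional to $e^{-U}$ on a space $\bbQ$. In one step the position $q$ receives a momentum $p\in\bbP$ drawn from the standard Gaussian distribution $\gamma$. The pair moves for a time $t$ under the Hamiltonian $U(q)+|p|^2/2$ to a point $(Q,P)=H(q,p)$, and $Q$ is the new position. The algorithm was introduced in~\cite{DKPR} for lattice field theory, where $\bbQ$ is typically a product of very many copies of a compact group.

On likelihoods $h$, that is, densities with respect to $\mu$, one step acts as the linear operator
\begin{equation}\label{eq:T}
\cT h(q)=\int_\bbP h(Q(q,p))\,\gamma(dp).
\end{equation}
Ghosh, Lu and Nowicki~\cite{GLN} study $\cT$ under the covering property $Q(q,\bbP)=\bbQ$. They derive the convergence of $\cT^nh$ in $L^\qq$, strong for $\qq\ge2$ and weak for $1<\qq<2$, from the strict decrease of the norm. They leave open when this decrease is uniform, or equivalently when $1$ is isolated in the spectrum. For a lattice system one also needs to know how the gap behaves as the lattice grows.

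The earlier answers known to us are of three kinds. For arbitrary $t$ there are ergodicity theorems in a fixed dimension, without control of the volume; see~\cite{CLS} and, for the leapfrog algorithm,~\cite{DuMS}. Explicit rates for interacting targets hold for short trajectories, with $t^2\|\Hess U\|$ small~\cite{CV,BEZ,BS,Mon}. Of these the closest to our result is due to Monmarch\'e~\cite{Mon}. He proves decay of a modified entropy on Euclidean space under a logarithmic Sobolev inequality when $t^2\|\Hess U\|\le1/16$. Finally, one can change the algorithm by making $t$ random, as proposed in~\cite{Mac} and analysed for example in~\cite{LW}.

The restriction on $t$ has a reason. Long trajectories have conjugate points, where $\partial Q/\partial p$ is singular, and for a Gaussian target they can be resonant, so that the algorithm does not converge at all. On a non-abelian group conjugate points occur for every $t>0$, already when $U=0$. Nevertheless long trajectories are useful in simulations; see, e.g.,~\cite{EFHV}.

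In this paper we answer the question of~\cite{GLN} for lattice systems with bounded forces, for every $t$ and uniformly in the volume. No convexity or weak coupling is assumed. The covering property is replaced by a quantitative one that holds on average over the momenta. It comes from sites with a large momentum, which move almost freely. Each site is fast with a small probability, but that probability does not depend on the volume.

\section{Results}

Let $G$ be either $\Real^d$ or a compact connected Lie group of dimension $d\ge1$ with a bi-invariant metric. We identify its Lie algebra with $\Real^d$ by an orthonormal basis. Let $\Lambda$ be a finite connected graph, whose vertices we call sites, and put
\[
\bbQ=G^\Lambda,\qquad \bbP=(\Real^d)^\Lambda=\Real^N,\qquad N=d|\Lambda|.
\]
Each index $i\in\{1,\dots,N\}$ belongs to a site and defines a left-invariant derivative $\partial_i$ on $\bbQ$. Tangent vectors are written in this frame, so that $\nabla=(\partial_i)_i$. The target $\mu$ is the probability measure with density proportional to $e^{-U}$ with respect to Haar measure, where $U$ is smooth and $e^{-U}$ is integrable. Assume the following \textbf{locality properties}:
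\begin{itemize}
\item every site has at most $D$ neighbors;
\item $\partial_iU$ depends only on the sites at distance at most $1$ from the site of $i$;
\item $|\partial_{i_1}\cdots\partial_{i_m}U|\le b$ for $1\le m\le4$ and all indices.
\end{itemize}
Throughout, $c$ and $C$ denote positive constants that depend only on $G,D,b,t$, and on $\qq$ where it appears. We write $x\asymp y$ for $cy\le x\le Cy$. \emph{No constant depends on $\Lambda$.}

The motion $H=H_t$, $t>0$, is the time $t$ map of the flow $H_s$ given by
\[
\dot q_x=q_xp_x\quad(x\in\Lambda),\qquad \dot p=-\nabla U(q).
\]
For $G=\Real^d$ the first equation reads $\dot q=p$. The flow preserves $\mu\otimes\gamma$ and is reversed by $p\mapsto-p$. Hence $\cT$ is a self-adjoint Markov operator, and $(\cT h)\mu$ is the law of $Q$ when $q$ has law $h\mu$. The spaces $L^\qq=L^\qq(\mu)$ of likelihoods are, up to normalization, isometric to the spaces of densities in~\cite{GLN}. We write $L^\qq_0$ for the subspace of mean zero.

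Let $\nabla^*w=-\sum_i\partial_iw_i+\nabla U\cdot w$ be the adjoint of $\nabla$ in $L^2$. Put $\cL=\nabla^*\nabla$, and let $\cP_s=e^{-s\cL}$ be the overdamped Langevin semigroup. For a probability likelihood $h$ let $\Ent h=\int h\log h\,d\mu$ and $\cI(h)=\int|\nabla h|^2/h\,d\mu$. The \emph{dissipation} of a Markov operator $\cK$ preserving $\mu$ is
\[
\cD_\qq(\cK,h)=\|h\|_\qq^\qq-\|\cK h\|_\qq^\qq\quad(1<\qq<\infty),\qquad
\cD_1(\cK,h)=\Ent h-\Ent\cK h.
\]

\begin{thm}\label{thm:main}
Assume the locality properties and let $t>0$ be arbitrary. For $1<\qq<\infty$ and every $h\in L^\qq$,
\[
\cD_\qq(\cT,h)\asymp\cD_\qq(\cP_1,h).
\]
If $G$ is compact, this also holds for $\qq=1$ and every probability likelihood of finite entropy.
\end{thm}

\begin{proof}
The motion is local (Lemma~\ref{lem:flow}) and a fast site moves almost freely (Lemma~\ref{lem:fast}). This gives the averaged covering property (Proposition~\ref{prop:cover}), which lets us imitate a change of position by a change of the initial momentum (Lemma~\ref{lem:lift}). Integration by parts then gives the case $\qq=2$, from which all $1<\qq<\infty$ follow (Corollary~\ref{cor:Lq}). For $\qq=1$ the integration by parts is replaced by a transport of the momenta (Propositions~\ref{prop:entlow} and~\ref{prop:entup}).
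\end{proof}

Let $\lambda\ge0$ and $\rho\ge0$ be the largest constants in the Poincar\'e and logarithmic Sobolev inequalities
\[
\lambda\Var_\mu h\le\int|\nabla h|^2\,d\mu,\qquad 2\rho\Ent h\le\cI(h).
\]

\begin{thm}\label{thm:rates}
Assume the locality properties and let $t>0$ be arbitrary. For $1<\qq<\infty$,
\[
1-\|\cT\|_{L^\qq_0\to L^\qq_0}\asymp\min(1,\lambda).
\]
In particular, $\cT$ contracts $L^\qq_0$ uniformly if and only if $\mu$ satisfies a Poincar\'e inequality. If $G$ is compact, then also
\[
1-\sup_{0<\Ent h<\infty}\frac{\Ent\cT h}{\Ent h}\asymp\min(1,\rho).
\]
\end{thm}

The proof is in Section~\ref{sec:limits}, together with consequences for mixing times and autocorrelations.

\begin{rem}\
\begin{itemize}
\item For compact $G$ the locality properties hold for every smooth, translation invariant interaction of finite range. Examples are the XY model, the principal chiral models and Wilson's gauge action. In the last case the sites are the links of the lattice, and two links are neighbors when they share a plaquette.
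\item The theorems apply at every fixed coupling, critical points included. Thus HMC with any fixed $t$ has the same dynamical critical exponent as the Langevin diffusion, whenever either exponent exists. For related predictions see~\cite{KP,LS}.
\item The bound on the first derivatives of $U$ cannot be dropped. For $G=\Real$, $U=|q|^2/2$ and $t=2\pi$ one has $\lambda=1$, while $\cT$ is the identity.
\item Our constants deteriorate quickly as $t$ or $b$ grows. We make no claim about limits in which these grow with the lattice, nor about the leapfrog discretization.
\end{itemize}
\end{rem}

\section{The properties of the motion $H$}

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm. On $\bbQ\times\bbP$ we use the frame formed by the $\partial_i$ and the $\partial/\partial p_i$. In the definition below, and in Lemmas~\ref{lem:local} and~\ref{lem:flow}, $\partial_k$ may be any of these $2N$ derivatives. The diameter of a list of indices is the graph diameter of the set of their sites.

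An array $A=(A_{i_1\dots i_r})$ of functions on $\bbQ\times\bbP$ is \emph{local of order $m$} if for every $a>0$
\begin{equation}\label{eq:local}
|\partial_{k_1}\cdots\partial_{k_l}A_{i_1\dots i_r}|\le C_a\,e^{-a\diam(i_1,\dots,i_r,k_1,\dots,k_l)},\qquad 0\le l\le m,
\end{equation}
with $C_a$ depending only on $a,G,D,b,t$. Fix $a_0=1+2\log(D+1)$. For a matrix function $A$, let $\loc A$ be the smallest constant for which~\eqref{eq:local} holds with $a=a_0$ and $m=1$. For a vector $v$, let $A'v$ be the matrix with entries $(A'v)_{ik}=\sum_j(\partial_kA_{ij})v_j$. Finally, let $\Phi_s$ be the Jacobian matrix of $H_s$.

\begin{lem}\label{lem:local}
The contraction over a common index of two arrays that are local of order $m$ is local of order $m$. If $A$ is local of order $m\ge1$ and $\Phi_s$ is local of order $m-1$, then $A\circ H_s$ is local of order $m$. Moreover,
\begin{align}
\|A\|&\le C\loc A, & |Av|_\infty&\le C\loc A\,|v|_\infty,\label{eq:schur1}\\
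\|A'v\|&\le C\loc A\,|v|_\infty, & \|A'v\|_\HS&\le C\loc A\,|v|.\label{eq:schur2}
\end{align}
\end{lem}

\begin{proof}
A ball of radius $l$ has at most $(D+1)^l$ sites. Hence the symmetric weights $w_{ijk}=e^{-a_0\diam(i,j,k)}$ satisfy $\sum_{j,k}w_{ijk}\le C$ for each $i$.

The diameter of a union of two intersecting sets is at most the sum of their diameters. The first claim follows from this and the Leibniz rule, using the exponent $a+a_0$ to sum over the common index. The second follows by induction from $\partial_k(A\circ H_s)=\sum_l(\partial_lA\circ H_s)(\Phi_s)_{lk}$.

The first three bounds follow by summing rows and columns, that is, by Schur's test. For the last one, Cauchy--Schwarz gives
\[
\sum_{i,k}\Big(\sum_jw_{ijk}|v_j|\Big)^2\le C\sum_{i,j,k}w_{ijk}v_j^2\le C|v|^2.\qedhere
\]
\end{proof}

Along the motion a tangent vector $(\xi,\pi)$ satisfies
\begin{equation}\label{eq:jacobi}
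\dot\xi=\pi+[\xi,p],\qquad \dot\pi=-K\xi,\qquad K_{ij}=\partial_j\partial_iU(q),
\end{equation}
where the Lie bracket is taken site by site. We write this as $\dot\Phi_s=(\cA\circ H_s)\Phi_s$. The next lemma is a propagation bound of a familiar type; compare~\cite{MPPT}.

\begin{lem}\label{lem:flow}
The matrices $\Phi_s$ are local of order $2$, uniformly in $|s|\le t$. In particular $\|\Phi_s\|\le C$.
\end{lem}

\begin{proof}
The metric is bi-invariant, so $\xi_x\cdot[\xi_x,p_x]=0$. Thus $|\xi_x|$ changes at a rate at most $|\pi_x|$, whatever the size of $p$. Also $|\pi_x|$ changes at a rate at most $C\sum_{\dist(x,y)\le1}|\xi_y|$. For a fixed site $z$, apply Gronwall's inequality to $\max_xe^{a\dist(x,z)}(|\xi_x|+|\pi_x|)$. This gives locality of order $0$.

The array $(\partial_l\cA_{ij})$ is local of order $1$, by the locality properties and because the bracket is linear in $p$. By Duhamel's formula,
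\[
\partial_k\Phi_s=\int_0^s(\Phi_{s-\sigma}\circ H_\sigma)\Big(\sum_l(\partial_l\cA\circ H_\sigma)(\Phi_\sigma)_{lk}\Big)\Phi_\sigma\,d\sigma.
\]
Suppose that all $\Phi_\sigma$, $|\sigma|\le t$, are local of order $m\in\{0,1\}$. By Lemma~\ref{lem:local} so is the right side, and then $\Phi_s$ is local of order $m+1$.
\end{proof}

Let $B=\partial Q/\partial p$, an $N\times N$ block of $\Phi_t$. By the two lemmas, $B$ is local of order $2$ both as a function of $(q,p)$ and as a function of $(Q,P)$. For $v\in\bbP$, let $v^x\in\bbP$ be equal to $v_x$ at the site $x$ and to zero elsewhere.

\begin{lem}[A fast site moves freely]\label{lem:fast}
For every site $x$,
\[
|BP^x-tP^x|\le C\zeta_x,\qquad\text{where }\ \zeta_x=1+\sum_{0<\dist(x,y)\le2}|P_y|.
\]
\end{lem}

The point is that $\zeta_x$ does not involve $P_x$.

\begin{proof}
Let $(q(s),p(s))$, $0\le s\le t$, be the trajectory. The forces are bounded, so $|\dot p_y|\le C$ and $|p_y(s)-P_y|\le C$ for all $y$. Put
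\[
\bar\xi(s)=s\,p^x(s),\qquad \bar\pi(s)=P^x-\int_0^s\sigma K(\sigma)p^x(\sigma)\,d\sigma.
\]
This pair starts at $(0,P^x)$ and solves the second equation of~\eqref{eq:jacobi}. Since $[\bar\xi,p]=0$, its defect in the first equation is
\[
\dot{\bar\xi}-\bar\pi=\big(p^x(s)-P^x\big)+s\,\dot p^x(s)+\int_0^s\sigma Kp^x\,d\sigma.
\]
The first two terms are bounded by $C$. The component $(Kp^x)_i$ vanishes unless the site of $i$ is within distance $1$ of $x$, and in that case
\[
(Kp^x)_i=\frac{d}{d\sigma}\,\partial_iU(q(\sigma))-\sum_{0<\dist(x,y)\le2}(Kp^y)_i.
\]
Integrating the first term by parts and using $|\partial_iU|\le b$, we see that the defect is at most $C\zeta_x$. The exact solution starting at $(0,P^x)$ has $\xi(t)=BP^x$, while $\bar\xi(t)=tP^x$. Duhamel's formula and $\|\Phi_s\|\le C$ finish the proof.
\end{proof}

\section{The averaged covering property}

Let $\Ex$ denote expectation when $(q,p)$ has law $\mu\otimes\gamma$. Then $(Q,P)$ has the same law, so $\Ex[\,\cdot\mid Q]$ is integration over $P$ with respect to $\gamma$. The infinitesimal form of the covering property would be the invertibility of $B$. This fails at conjugate points, but it holds on average in the following strong sense.

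\begin{prop}\label{prop:cover}
For every $\varepsilon>0$ there is a smooth map $M_0$ from $\Real^d$ to the positive definite symmetric $d\times d$ matrices with the following properties. It is constant outside a compact set and depends only on $\varepsilon,G,D,b,t$. If $M(P)$ is the block diagonal matrix with blocks $M_0(P_x)$, then
\[
\Gamma(Q)=\Ex\big[B\,M(P)\,B^\top\bigm|Q\big]\qquad\text{satisfies}\qquad \loc{\Gamma-I}\le\varepsilon.
\]
\end{prop}

\begin{proof}
Let $r\ge1$. Choose a smooth radial function $\chi\ge0$ on $\Real^d$, supported in $r\le|v|\le r+1$ and normalized so that $t^2\,\Ex[\chi(P_x)P_xP_x^\top]$ is the identity. Then $\Ex[\chi(P_x)|P_x|^2]=d/t^2$, and so $\Ex[\chi(P_x)|P_x|]\le C/r$. Put
\[
M_0(v)=r^{-1}I+\chi(v)\,vv^\top.
\]
All constants in this proof are independent of $r$. With $\eta^x=BP^x-tP^x$ we have
\[
\Gamma-I=r^{-1}\Ex[BB^\top\mid Q]+\sum_x\Ex\Big[\chi(P_x)\big(\eta^x(BP^x)^\top+tP^x(\eta^x)^\top\big)\Bigm|Q\Big].
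\]
By Lemmas~\ref{lem:flow} and~\ref{lem:fast}, the entry $(i,j)$ of the matrix in parentheses is bounded by
\[
C\zeta_x|P_x|\big(e^{-a_0\dist(x,j)}+e^{-a_0\dist(x,i)}\big).
\]
The variables $\zeta_x$ and $P_x$ are independent, and $\Ex\zeta_x\le C$. Summing over $x$ gives
\begin{equation}\label{eq:entry}
|(\Gamma-I)_{ij}|\le C/r.
\end{equation}

Next, derivatives in $Q$ do not act on $M(P)$, and $\Ex\|M_0(P_x)\|\le1+d/t^2$. Since $B$ is local of order $2$ as a function of $(Q,P)$, it follows that $\Gamma-I$ is local of order $2$, uniformly in $r$. Apply Landau's inequality $\|u'\|_\infty^2\le4\|u\|_\infty\|u''\|_\infty$ along the integral curves of $\partial_k$. With~\eqref{eq:entry} it gives $|\partial_k\Gamma_{ij}|\le Cr^{-1/2}$.

Finally, take the geometric mean of these two small bounds with the bounds~\eqref{eq:local} for $a=2a_0$. We obtain $\loc{\Gamma-I}\le Cr^{-1/4}$, and it remains to take $r$ large.
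\end{proof}

For a vector field $w$ on $\bbQ$ write $(\partial w)_{ik}=\partial_kw_i$. Given $\psi\in C_c^\infty(\bbQ)$, we say that a matrix function $R$ is \emph{of lower order} if, pointwise,
\begin{equation}\label{eq:lower}
\|R\|\le C|\nabla\psi|_\infty,\qquad \|R\|_\HS\le C|\nabla\psi|.
\end{equation}
We have $\partial\nabla\psi=S+\Omega$, where the symmetric part $S=\Hess\psi$ is the Riemannian Hessian. The antisymmetric part $\Omega_{ik}=\frac12[\partial_k,\partial_i]\psi$ is block diagonal and of lower order.

We now lift $\nabla\psi$ to a vector field in the initial momentum. Put
\begin{equation}\label{eq:Y}
Y(q,p)=M(P)\,B^\top\nabla\psi(Q),\qquad \Xi=p\cdot Y-\tr\partial_pY.
\end{equation}
This is the integration by parts of Malliavin calculus, except that the matrix $BB^\top$ is never inverted.

\begin{lem}\label{lem:lift}
With the derivatives of $\psi$ evaluated at $Q$, and with constants that may also depend on $\varepsilon$,
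\begin{gather}
|Y|\le C|\nabla\psi|,\qquad \partial_pY=MB^\top SB+R\quad\text{with $R$ of lower order},\label{eq:dY}\\
\Ex[\Xi\mid q]=0,\qquad \Ex[\Xi\mid Q]=\nabla^*(\Gamma\nabla\psi),\label{eq:Xi}\\
\Ex\,\Xi^2\le C\int\big(|\nabla\psi|^2+\|S\|_\HS^2\big)\,d\mu.\label{eq:Xi2}
\end{gather}
\end{lem}

\begin{proof}
\eqref{eq:dY}: By the chain rule $R=MB^\top\Omega B+(MB^\top)'\nabla\psi$, where the prime refers to derivatives in $p$. As a function of $(q,p)$ the matrix $M(P)B^\top$ is local of order $1$, so~\eqref{eq:schur1} and~\eqref{eq:schur2} apply.

\eqref{eq:Xi}: The first identity is Gaussian integration by parts in $p$. The same integration by parts gives, for $\varphi\in C_c^\infty(\bbQ)$,
\[
\Ex[\varphi(Q)\,\Xi]=\Ex\big[B^\top\nabla\varphi(Q)\cdot Y\big]=\int\nabla\varphi\cdot\Gamma\nabla\psi\,d\mu.
\]

\eqref{eq:Xi2}: Integrating by parts twice gives $\Ex\,\Xi^2=\Ex\big[|Y|^2+\tr((\partial_pY)^2)\big]$. Now use~\eqref{eq:dY}.
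\end{proof}

\section{The dissipation of $\cT$ in $L^\qq$}

The space $\bbQ$ is a Riemannian product, and $U$ has the locality properties. Hence $\|\Ric\|+\|\Hess U\|\le C$. For a smooth compactly supported vector field $w$, with covariant derivative $\mathsf Dw$, the integrated Bochner formula reads
\[
\int(\nabla^*w)^2\,d\mu=\int\big[\tr((\mathsf Dw)^2)+(\Ric+\Hess U)(w,w)\big]\,d\mu.
\]
Here $\|\mathsf Dw-\partial w\|_\HS\le C|w|$ and $\mathsf D\nabla\psi=S$. Therefore
\begin{equation}\label{eq:bochner}
\|\nabla^*w\|_2^2\le C\int\big(\|\partial w\|_\HS^2+|w|^2\big)\,d\mu,\qquad
\int\|S\|_\HS^2\,d\mu\le\|\cL\psi\|_2^2+C\|\nabla\psi\|_2^2.
\end{equation}

Let $\cE(h)=\scpr h{\cL(I+\cL)^{-1}h}$. Test functions built from $(I+\cL)^{-1}h$ are standard in hypocoercivity~\cite{DMS}. Andrieu and Power~\cite{AP} compare chains of random walk type with such resolvent forms. They use a smooth minorant of the kernel, which we do not need.

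\begin{prop}\label{prop:L2}
For every $h\in L^2$,
\[
c\,\cE(h)\le\scpr h{(I-\cT^2)h}\le2\scpr h{(I-\cT)h}\le C\,\cE(h).
\]
\end{prop}

\begin{proof}
The middle inequality is $(I-\cT)^2\ge0$. Since $\bbQ$ is complete, $\cL$ is essentially self-adjoint on $C_c^\infty$. By density we may therefore assume that $h=\psi+\cL\psi$ with $\psi\in C_c^\infty$. Then
\[
\cE(h)=\scpr h{\cL\psi}=\|\nabla\psi\|_2^2+\|\cL\psi\|_2^2.
\]
We have $\psi(Q)-\psi(q)=\int_0^tp(s)\cdot\nabla\psi(q(s))\,ds$. The invariance of $\mu\otimes\gamma$ gives the last inequality:
\[
2\scpr h{(I-\cT)h}=\Ex\,(h(Q)-h(q))^2\le2t^2\|\nabla\psi\|_2^2+8\|\cL\psi\|_2^2.
\]

For the first inequality let $E=\Gamma-I$, so that $\partial(E\nabla\psi)=ES+E\Omega+E'\nabla\psi$. By~\eqref{eq:schur1}, \eqref{eq:schur2} and~\eqref{eq:bochner}, $\|\nabla^*(E\nabla\psi)\|_2\le C\varepsilon\,\cE(h)^{1/2}$ with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so small that
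\[
\scpr h{\nabla^*(\Gamma\nabla\psi)}=\cE(h)+\scpr{\nabla\psi}{E\nabla\psi}+\scpr{\cL\psi}{\nabla^*(E\nabla\psi)}\ge\tfrac12\cE(h).
\]
By~\eqref{eq:Xi} the left side equals $\Ex[(h(Q)-\cT h(q))\,\Xi]$. We have $\Ex\,(h(Q)-\cT h(q))^2=\scpr h{(I-\cT^2)h}$, and $\Ex\,\Xi^2\le C\cE(h)$ by~\eqref{eq:Xi2} and~\eqref{eq:bochner}. Cauchy--Schwarz completes the proof.
\end{proof}

The passage to other exponents rests on a well-known elementary comparison. Write $x^{\langle a\rangle}=|x|^a\operatorname{sign}x$.

\begin{lem}\label{lem:q}
Let $1<\qq<\infty$ and $h\in L^\qq$. For every Markov kernel $\cK$ preserving $\mu$ we have $\cD_\qq(\cK,h)\asymp\cD_2(\cK,h^{\langle\qq/2\rangle})$, with constants depending only on $\qq$.
\end{lem}

\begin{proof}
Let $F(y,x)=|x|^\qq-|y|^\qq-\qq\,y^{\langle\qq-1\rangle}(x-y)$. We claim that $F(y,x)\asymp(x^{\langle\qq/2\rangle}-y^{\langle\qq/2\rangle})^2$. For $y=0$ the two sides are equal. Otherwise homogeneity reduces the claim to $y=1$. There the ratio is positive and continuous for $x\ne1$, and has positive finite limits at $1$ and $\pm\infty$.

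For a random variable $X$ with a finite moment of order $\qq$ it follows that
\[
\Ex|X|^\qq-|\Ex X|^\qq=\min_y\Ex F(y,X)\asymp\Var X^{\langle\qq/2\rangle}.
\]
Apply this to $h$ under the law $\cK(q,\cdot)$ and integrate over $\mu$.
\end{proof}

\begin{cor}\label{cor:Lq}
For $1<\qq<\infty$ and $h\in L^\qq$ we have $\cD_\qq(\cT,h)\asymp\cD_\qq(\cP_1,h)$.
\end{cor}

\begin{proof}
For $\qq=2$ use Proposition~\ref{prop:L2}, the spectral theorem, and $1-e^{-2x}\asymp x/(1+x)$ on $[0,\infty)$. For other $\qq$ apply Lemma~\ref{lem:q} to $\cT$ and to $\cP_1$.
\end{proof}

\section{The dissipation of entropy}

In this section $G$ is compact, so $\bbQ$ is compact and has nonnegative sectional curvature.

It suffices to treat smooth positive $h$. Indeed, if $\Ent h<\infty$, then $h_s=\cP_sh$ is smooth and positive, and as $s\to0$ we have $h_s\to h$ in $L^1$ and $\Ent h_s\to\Ent h$. By Scheff\'e's lemma $h_s\log h_s$ converges in $L^1$. For $\cK=\cT$ or $\cP_1$, the bounds $-1\le(\cK h_s)\log\cK h_s\le\cK(h_s\log h_s)$ then give $\Ent\cK h_s\to\Ent\cK h$.

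Let $d_W(h,h')$ be the quadratic Wasserstein distance between $h\mu$ and $h'\mu$. We use the following standard facts, valid because $\Ric+\Hess U\ge-C$; see~\cite[Chapters 5 and 9]{BGL} and, for the last one,~\cite[Corollary 20.13]{Vil}:
\begin{gather}
\cD_1(\cP_s,h)=\int_0^s\cI(\cP_\sigma h)\,d\sigma,\qquad \cI(\cP_sh)\le e^{Cs}\cI(h),\label{eq:debruijn}\\
d_W(h,\cP_sh)^2\le s\,\cD_1(\cP_s,h),\label{eq:speed}\\
\Ent h'-\Ent h\le d_W(h,h')\sqrt{\cI(h')}+C\,d_W(h,h')^2.\label{eq:HWI}
\end{gather}

Fix $h$ and put $\nu=h\mu$. For $0<\tau\le1$, to be chosen last, consider the gain in one step of the scheme of Jordan, Kinderlehrer and Otto~\cite{JKO}:
\[
\Delta=\sup_{h'}\Big\{\Ent h-\Ent h'-\frac{d_W(h,h')^2}{2\tau}\Big\}\in[0,\Ent h].
\]
Take $h'=\cP_\tau h$ and use~\eqref{eq:speed}. Since $\cI(\cP_sh)\le C\,\cI(\cP_{\tau s}h)$ for $s\le1$ by~\eqref{eq:debruijn}, we get
\begin{equation}\label{eq:Delta}
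\Delta\ge\tfrac12\cD_1(\cP_\tau,h)\ge c\tau\,\cD_1(\cP_1,h).
\end{equation}
We shall prove that $\cD_1(\cT,h)\ge c\Delta$. As in the transport proofs of functional inequalities~\cite{Bar,CE}, the argument rests on an inequality for determinants. For a symmetric matrix $S>-I$ put $\omega(S)=\|S(I+S)^{-1}\|_\HS$.

\begin{lem}\label{lem:det}
Let $S\ge-\frac14I$ be symmetric, $\|Z\|\le1$ and $\|R\|\le\frac14$. Then $\det(I+Z^\top SZ+R)>0$ and
\[
\log\det(I+Z^\top SZ+R)\ge\tr\big(ZZ^\top\log(I+S)\big)+\tr R-\omega(S)\|R\|_\HS-2\|R\|_\HS^2.
\]
\end{lem}

\begin{proof}
Put $X=I+Z^\top SZ\ge\frac34I$. For $|v|\le1$, Jensen's inequality gives $\log(1+v\cdot Sv)\ge v\cdot\log(I+S)v$, the missing mass $1-|v|^2$ being placed at $0$. Take $v=Ze$ and sum over an orthonormal basis of eigenvectors $e$ of $X$. This gives $\log\det X\ge\tr(ZZ^\top\log(I+S))$.

Next, $\|X^{-1}R\|\le\frac13$, so $\det(I+X^{-1}R)>0$. The power series of the logarithm gives
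\[
\log\det(I+X^{-1}R)\ge\tr(X^{-1}R)-\tfrac34\|X^{-1}R\|_\HS^2\ge\tr R-\|I-X^{-1}\|_\HS\|R\|_\HS-2\|R\|_\HS^2.
\]
By the min-max principle, the ordered positive eigenvalues of $Z^\top SZ$ are at most those of $S$. The same holds for the absolute values of the negative ones. The function $|s/(1+s)|$ increases as $s$ moves away from $0$ in $(-1,\infty)$. Hence $\|I-X^{-1}\|_\HS=\omega(Z^\top SZ)\le\omega(S)$.
\end{proof}

Let $0<\kappa\le\frac14$. We call a smooth function $\psi$ \emph{admissible} if everywhere
\[
S=\Hess\psi\ge-\kappa I,\qquad |\nabla\psi|_\infty\le\kappa\diam G.
\]
No upper bound on $S$ is required. For such $\psi$ put
\[
V^2=\int\omega(S)^2\,d\nu,\qquad W^2=\int|\nabla\psi|^2\,d\nu.
\]
For a smooth symmetric matrix function $A$ on $\bbQ$ define
\begin{align}
\ell_A\psi&=-\nabla^*(A\nabla\psi)-\tr\big(A\,(S-\log(I+S))\big)\label{eq:ell1}\\
&=\tr\big(A\log(I+S)\big)+\tr(A'\nabla\psi)-\nabla U\cdot A\nabla\psi.\label{eq:ell2}
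\end{align}
The two lines agree because $\tr(A\Omega)=0$. Note that $\ell_A\psi$ is linear in $A$.

The next three lemmas show that $\int\ell_A\psi\,d\nu$ is never much larger than $\Delta$, that it is of order $\Delta$ for $A=I$ and a suitable $\psi$, and that for $A=\Gamma$ it is controlled by the dissipation of $\cT$.

\begin{lem}\label{lem:above}
There are constants $\kappa\in(0,\frac14]$ and $\tau_0>0$ with the following property. If $\tau\le\tau_0$, $\psi$ is admissible, $\frac12I\le A\le I$ and $\loc A\le1$, then
\[
\int\ell_A\psi\,d\nu\le\Delta+V^2+W^2/\tau.
\]
\end{lem}

\begin{proof}
Let $w=A\nabla\psi$ and $F(q)=q\exp w(q)$. By~\eqref{eq:schur1}, $|w|_\infty\le C\kappa$. With $J=(I-e^{-\ad w})/\ad w$, the differential of $F$ in our frame is
\[
dF=e^{-\ad w}+J\,\partial w=J\big(J^{-1}e^{-\ad w}+\partial w\big).
\]
For small $\kappa$, both $J$ and $J^{-1}e^{-\ad w}$ are block diagonal with blocks $I-\frac12\ad w_x+O(|w_x|^2)$. Also $\tr\ad w_x=0$ and $\partial w=AS+A\Omega+A'\nabla\psi$. Hence $dF=J(I+AS+R)$, where $R$ is of lower order and
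\[
\log\det J\ge-C|\nabla\psi|^2,\qquad \tr R\ge\tr(A'\nabla\psi)-C|\nabla\psi|^2.
\]
The matrix $I+AS+R$ is similar to $I+A^{1/2}SA^{1/2}+A^{-1/2}RA^{1/2}$. Fix $\kappa$ so small that the last term has norm at most $\frac14$. Lemma~\ref{lem:det} with $Z=A^{1/2}$ shows that $\det dF>0$. Together with $U\circ F-U\le\nabla U\cdot w+C|w|^2$ and~\eqref{eq:ell2}, it also gives
\[
\log\det dF-U\circ F+U\ge\ell_A\psi-C\big(|\nabla\psi|^2+\omega(S)|\nabla\psi|\big).
\]

The map $F$ is an orientation preserving covering of $\bbQ$ and is homotopic to the identity. It has degree one, so it is a diffeomorphism. Let $h'\mu$ be the image of $\nu$ under $F$. The $\nu$-integral of the left side above is $\Ent h-\Ent h'$, and $d_W(h,h')\le W$. By the definition of $\Delta$,
\[
\int\ell_A\psi\,d\nu\le\Delta+\frac{W^2}{2\tau}+C(W^2+VW).
\]
For small $\tau$ this implies the claim.
\end{proof}

From now on $\kappa$ is fixed as in Lemma~\ref{lem:above}.

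\begin{lem}\label{lem:below}
There is a constant $\tau_1>0$ such that for every $\tau\le\tau_1$ some admissible $\psi$ satisfies
\[
\int\ell_I\psi\,d\nu\ge\frac\kappa2\Delta+\frac12V^2+\frac{W^2}\tau.
\]
\end{lem}

\begin{proof}
If $\Delta=0$ take $\psi=0$. Otherwise choose $h'$ that gives at least $\frac34\Delta$ in the supremum.

By McCann's theorem~\cite{McC}, the optimal map from $\nu$ to $h'\mu$ is $F(q)=q\exp\nabla\varphi(q)$. Here $\varphi$ is a supremum of functions $-\frac12\dist_\bbQ(\cdot,y)^2+\mathrm{const}$, and $\nabla\varphi(q)$ is almost everywhere the initial velocity of a minimizing geodesic from $q$ to $F(q)$. A minimizing geodesic of a product is minimizing in each factor, so $|\nabla\varphi|_\infty\le\diam G$. As the curvature is nonnegative, $\varphi$ has second derivative at least $-1$, in the sense of distributions, along every unit speed geodesic. In particular it has an Alexandrov Hessian $S_\varphi$ almost everywhere.

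By~\cite[Section 4]{CMS}, the Jacobian equation between the two densities holds $\nu$-almost everywhere, with the Jacobian $\det Y_0\cdot\det(H_0+S_\varphi)>0$. Here $Y_0$ is the differential of $\exp_q$ at $\nabla\varphi(q)$, $H_0$ is the Hessian of $\frac12\dist_\bbQ(\cdot,F(q))^2$ at $q$, and $H_0+S_\varphi\ge0$. Nonnegative curvature gives $\det Y_0\le1$ and $H_0\le I$. So the Jacobian is at most $\det(I+S_\varphi)$, and
\[
\Ent h-\Ent h'\le\int\big[\log\det(I+S_\varphi)-\nabla U\cdot\nabla\varphi+C|\nabla\varphi|^2\big]\,d\nu.
\]
The first two terms form $\ell_I\varphi$, as defined by~\eqref{eq:ell2}. Since $d_W(h,h')^2=\int|\nabla\varphi|^2\,d\nu$, for small $\tau$ we get
\[
\int\ell_I\varphi\,d\nu\ge\frac34\Delta+\frac1{4\tau}\int|\nabla\varphi|^2\,d\nu.
\]

For $s>-1$ and $y=\kappa s$, concavity gives $\kappa\log(1+s)\le\frac12\log(1+2y)$. Therefore
\[
\log(1+y)-\kappa\log(1+s)\ge-\frac12\log\Big(1-\frac{y^2}{(1+y)^2}\Big)\ge\frac12\,\frac{y^2}{(1+y)^2}.
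\]
Apply this to the eigenvalues of $S_\varphi$ and recall that $4\kappa\le1$. For $\psi=\kappa\varphi$ we obtain
\begin{equation}\label{eq:rough}
\int\Big[\ell_I\psi-\frac12\omega(S)^2-\frac{|\nabla\psi|^2}\tau\Big]\,d\nu\ge\frac34\kappa\Delta.
\end{equation}

It remains to smooth $\psi$. Let $\psi_\delta(q)=\int\psi(yq)\,\eta_\delta(y)\,dy$, where $\eta_\delta$ is a standard mollifier on the group $\bbQ$. Left translations are isometries and commute with the $\partial_i$, so $\psi_\delta$ is admissible. The second derivatives of $\psi$ are finite measures, and the Alexandrov Hessian is the symmetrized density of their absolutely continuous part. By Lebesgue's differentiation theorem, the gradient and Hessian of $\psi_\delta$ converge almost everywhere to those of $\psi$. For fixed $\Lambda$ and $\tau$, the integrand in~\eqref{eq:rough} is bounded below uniformly over admissible functions. By Fatou's lemma, the left side of~\eqref{eq:rough} for $\psi_\delta$ is at least $\kappa\Delta/2$ when $\delta$ is small.
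\end{proof}

\begin{lem}\label{lem:fibre}
Let $\Gamma$ be as in Proposition~\ref{prop:cover}. There are constants $\theta>0$ and $C$, which may also depend on $\varepsilon$, such that for every admissible $\psi$
\[
\cD_1(\cT,h)\ge\theta\int\ell_\Gamma\psi\,d\nu-C(W^2+VW).
\]
\end{lem}

\begin{proof}
Fix $q$ and consider the map $\Theta(p)=p+\theta Y(q,p)$, with $Y$ as in~\eqref{eq:Y}. By~\eqref{eq:dY} its differential is similar to
\[
I+Z^\top SZ+\theta M^{-1/2}RM^{1/2},\qquad Z=\sqrt\theta\,BM^{1/2}.
\]
The norms of $B$, $M$, $M^{-1}$ and $R$ are bounded by $C$. Choose $\theta\le1$ so small that Lemma~\ref{lem:det} applies. Then $\Theta$ is a local diffeomorphism of $\Real^N$. It is proper because $Y$ is bounded, so it is a diffeomorphism. The change of variables formula gives
\[
\int_\bbP e^\Psi\,d\gamma=1,\qquad\text{where }\ \Psi=\log\det d\Theta-\theta\,p\cdot Y-\tfrac12\theta^2|Y|^2.
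\]
The variational inequality for entropy, applied to the function $p\mapsto h(Q(q,p))$, now yields
\[
\int_\bbP h(Q)\,\Psi\,d\gamma\le\cT(h\log h)(q)-\cT h(q)\log\cT h(q).
\]
Integrating over $\mu$, we get $\Ex[h(Q)\Psi]\le\cD_1(\cT,h)$.

On the other hand, $\tr R=\tr\partial_pY-\tr(BMB^\top S)$. So Lemma~\ref{lem:det} gives
\[
\Psi\ge-\theta\,\Xi-\theta\tr\big(BMB^\top(S-\log(I+S))\big)-C\big(|\nabla\psi|^2+\omega(S)|\nabla\psi|\big).
\]
Here $S$ and $\nabla\psi$ are functions of $Q$. By~\eqref{eq:Xi} and~\eqref{eq:ell1}, the conditional expectation of the first two terms given $Q$ is $\theta\,\ell_\Gamma\psi(Q)$. Multiply by $h(Q)$, take expectations, and use Cauchy--Schwarz on the last term.
\end{proof}

\begin{prop}\label{prop:entlow}
$\cD_1(\cT,h)\ge c\,\cD_1(\cP_1,h)$.
\end{prop}

\begin{proof}
Put $s=\kappa/4$. Fix $\varepsilon$ in Proposition~\ref{prop:cover} so small that $\loc{\Gamma-I}$ and $\|\Gamma-I\|$ are at most $s/4$. This fixes $\theta$ and $C$ in Lemma~\ref{lem:fibre}, independently of $\tau$. The matrix $A=\frac34I-(\Gamma-I)/s$ satisfies the assumptions of Lemma~\ref{lem:above}, and
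\[
\Gamma=\big(1+\tfrac34s\big)I-sA.
\]
Let $\tau\le\min(1,\tau_0,\tau_1)$ and take $\psi$ from Lemma~\ref{lem:below}. By the linearity of $\ell_A$ in $A$,
\[
\int\ell_\Gamma\psi\,d\nu\ge\Big(\frac\kappa2\Delta+\frac{V^2}2+\frac{W^2}\tau\Big)-s\Big(\Delta+V^2+\frac{W^2}\tau\Big)\ge\frac\kappa4\Delta+\frac{V^2}4+\frac{W^2}{2\tau}.
\]
Now fix $\tau$, in terms of $\theta$ and $C$ only, so small that
\[
C(W^2+VW)\le\theta\Big(\frac{V^2}4+\frac{W^2}{2\tau}\Big)\qquad\text{for all }V,W\ge0.
\]
Lemma~\ref{lem:fibre} gives $\cD_1(\cT,h)\ge\theta\kappa\Delta/4$, and~\eqref{eq:Delta} completes the proof.
\end{proof}

\begin{prop}\label{prop:entup}
$\cD_1(\cT,h)\le C\,\cI(h)$ and $\cD_1(\cT,h)\le C\,\cD_1(\cP_1,h)$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:flow}, $Q(q,p)$ is $C$-Lipschitz in each variable. The Gaussian logarithmic Sobolev inequality in $p$ gives the first claim. The Lipschitz bound in $q$ gives $|\nabla\cT h|\le C\,\cT|\nabla h|$, and hence $\cI(\cT h)\le C\,\cI(h)$. Using the same momentum for two coupled positions, it also gives $d_W(\cT h,\cT h')\le C\,d_W(h,h')$.

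Let $h_1=\cP_1h$ and $\delta=\cD_1(\cP_1,h)$. By~\eqref{eq:debruijn} and~\eqref{eq:speed}, $\cI(h_1)\le C\delta$ and $d_W(h,h_1)^2\le\delta$. Write
\[
\cD_1(\cT,h)=\delta+\cD_1(\cT,h_1)+(\Ent\cT h_1-\Ent\cT h).
\]
The second term is at most $C\delta$ by the first claim. The third is at most $C\delta$ by~\eqref{eq:HWI}.
\end{proof}

\section{Limits of the sequences $\cT^n$}\label{sec:limits}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $h\in L^\qq_0$ and $u=h^{\langle\qq/2\rangle}$. Lemma~\ref{lem:q} for the kernel $\cK(q,\cdot)=\mu$ gives $\|h\|_\qq^\qq\asymp\Var_\mu u$. Conversely, every $u\in L^2$ arises in this way up to an additive constant. Indeed, by the intermediate value theorem $\int(u-a)^{\langle2/\qq\rangle}\,d\mu=0$ for some $a\in\Real$. Hence, by Theorem~\ref{thm:main} and Lemma~\ref{lem:q},
\[
1-\|\cT\|_{L^\qq_0\to L^\qq_0}^\qq=\inf_{0\ne h\in L^\qq_0}\frac{\cD_\qq(\cT,h)}{\|h\|_\qq^\qq}\asymp\inf_{\Var_\mu u>0}\frac{\cD_2(\cP_1,u)}{\Var_\mu u}=1-e^{-2\lambda}.
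\]
This proves the first statement.

Let $\alpha\le1$ be the infimum of $\cD_1(\cT,h)/\Ent h$. Since $\Ent\cP_1h\le e^{-2\rho}\Ent h$, Proposition~\ref{prop:entlow} gives $\alpha\ge c(1-e^{-2\rho})$. Proposition~\ref{prop:entup} gives $\alpha\Ent h\le C\,\cI(h)$, so $\alpha\le C\rho$.
\end{proof}

In particular, for $1<\qq<\infty$ and every $h\in L^\qq$, with $\bar h=\int h\,d\mu$,
\[
\|\cT^nh-\bar h\|_\qq\le e^{-cn\min(1,\lambda)}\,\|h-\bar h\|_\qq,
\]
and the exponent is optimal up to the constant $c$. The norm of an initial likelihood is typically exponential in $|\Lambda|$, while its entropy is linear in $|\Lambda|$. The entropy bound therefore gives much shorter mixing times.

\begin{cor}\label{cor:mix}
Let $G$ be compact and $\rho\ge\rho_0>0$. There is $C'=C'(G,D,b,t,\rho_0)$ such that the following holds for $0<\delta<\frac12$ and $n\ge C'\log(|\Lambda|/\delta)$. Started from Haar measure, the law of the algorithm after $n$ steps is within $\delta$ of $\mu$ in total variation. Started from any point, it is within $\delta$ of $\mu$ in the quadratic Wasserstein distance.
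\end{cor}

\begin{proof}
The entropy of Haar measure relative to $\mu$ is at most $\max U-\min U\le C|\Lambda|$. The first claim follows from Theorem~\ref{thm:rates} and Pinsker's inequality.

Let $e^{C_1}\ge1$ be a Lipschitz constant of $q\mapsto Q(q,p)$. Replace a starting point by the uniform distribution on the product of the balls of radius $e^{-(C_1+1)n}$ around its coordinates. After $n$ steps this changes the law by at most $e^{-n}|\Lambda|^{1/2}$ in Wasserstein distance. The new initial entropy is at most $Cn|\Lambda|$. So after $n$ steps the total variation distance to $\mu$ is at most $(Cn|\Lambda|e^{-cn\min(1,\rho_0)})^{1/2}$. The squared Wasserstein distance is at most $(\diam\bbQ)^2\le C|\Lambda|$ times this.
\end{proof}

\begin{cor}
Consider lattice Yang--Mills theory with group $SU(m)$ on a discrete torus of dimension $k\ge2$, with $U=-m\beta\operatorname{Re}\sum_\square\tr q_\square$, where $q_\square$ is the ordered product of the links around the plaquette $\square$. Let $|\beta|<1/(16(k-1))$. Then for every $t>0$ the conclusions of Corollary~\ref{cor:mix} hold with $C'$ independent of the size of the torus.
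\end{cor}

\begin{proof}
In this range Shen, Zhu and Zhu~\cite[Section 4]{SZZ} show that $\Ric+\Hess U$ is bounded below by a positive constant independent of the torus. By the Bakry--\'Emery criterion, so is $\rho$.
\end{proof}

Finally, the comparison holds for each observable separately, whether or not there is a gap. For $h\in L^2_0$, the asymptotic variances of its ergodic averages along the algorithm and along the diffusion are
\[
\sigma^2_{\mathrm{HMC}}(h)=\scpr h{(I+\cT)(I-\cT)^{-1}h},\qquad \sigma^2_{\mathrm{Lan}}(h)=2\scpr h{\cL^{-1}h}.
\]
Both are defined by the spectral theorem and may be infinite.

\begin{cor}
Under the locality properties, for every $t>0$ and $h\in L^2_0$,
\[
\|h\|_2^2+\sigma^2_{\mathrm{HMC}}(h)\asymp\|h\|_2^2+\sigma^2_{\mathrm{Lan}}(h).
\]
\end{cor}

\begin{proof}
The left side equals
\[
2\scpr h{(I-\cT)^{-1}h}=2\sup_u\big\{2\scpr hu-\scpr u{(I-\cT)u}\big\}.
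\]
By Proposition~\ref{prop:L2} it is comparable to $\sup_u\{2\scpr hu-\cE(u)\}=\|h\|_2^2+\scpr h{\cL^{-1}h}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AP} C.~Andrieu and S.~Power, A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains, arXiv:2612.42881.

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{Bar} F.~Barthe, On a reverse form of the Brascamp--Lieb inequality, \emph{Invent. Math.} 134 (1998).

\bibitem{BEZ} N.~Bou-Rabee, A.~Eberle and R.~Zimmer, Coupling and convergence for Hamiltonian Monte Carlo, \emph{Ann. Appl. Probab.} 30 (2020).

\bibitem{BS} N.~Bou-Rabee and K.~Schuh, Convergence of unadjusted Hamiltonian Monte Carlo for mean-field models, \emph{Electron. J. Probab.} 28 (2023).

\bibitem{CLS} E.~Canc\`es, F.~Legoll and G.~Stoltz, Theoretical and numerical comparison of some sampling methods for molecular dynamics, \emph{M2AN Math. Model. Numer. Anal.} 41 (2007).

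\bibitem{CV} Z.~Chen and S.~Vempala, Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions, arXiv:1905.02313.

\bibitem{CE} D.~Cordero-Erausquin, Some applications of mass transport to Gaussian-type inequalities, \emph{Arch. Ration. Mech. Anal.} 161 (2002).

\bibitem{CMS} D.~Cordero-Erausquin, R.~McCann and M.~Schmuckenschl\"ager, A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb, \emph{Invent. Math.} 146 (2001).

\bibitem{DMS} J.~Dolbeault, C.~Mouhot and C.~Schmeiser, Hypocoercivity for linear kinetic equations conserving mass, \emph{Trans. Amer. Math. Soc.} 367 (2015).

\bibitem{DKPR} S.~Duane, A.~D.~Kennedy, B.~J.~Pendleton and D.~Roweth, Hybrid Monte Carlo, \emph{Phys. Lett. B} 195 (1987).

\bibitem{DuMS} A.~Durmus, \'E.~Moulines and E.~Saksman, On the convergence of Hamiltonian Monte Carlo, arXiv:1705.00166.

\bibitem{EFHV} T.~Eichhorn, G.~Fuwa, C.~Hoelbling and L.~Varnhorst, Enhanced sampling techniques for lattice gauge theory, arXiv:2604.01287.

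\bibitem{GLN} S.~Ghosh, Y.~Lu and T.~Nowicki, On $L^q$ convergence of the Hamiltonian Monte Carlo, arXiv:2101.08688.

\bibitem{JKO} R.~Jordan, D.~Kinderlehrer and F.~Otto, The variational formulation of the Fokker--Planck equation, \emph{SIAM J. Math. Anal.} 29 (1998).

\bibitem{KP} A.~D.~Kennedy and B.~Pendleton, Cost of the generalised hybrid Monte Carlo algorithm for free field theory, \emph{Nucl. Phys. B} 607 (2001).

\bibitem{LW} J.~Lu and L.~Wang, On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms, \emph{Ann. Appl. Probab.} 32 (2022).

\bibitem{LS} M.~L\"uscher and S.~Schaefer, Non-renormalizability of the HMC algorithm, \emph{J. High Energy Phys.} 04 (2011), 104.

\bibitem{Mac} P.~B.~Mackenzie, An improved hybrid Monte Carlo method, \emph{Phys. Lett. B} 226 (1989).

\bibitem{MPPT} C.~Marchioro, A.~Pellegrinotti, M.~Pulvirenti and L.~Triolo, Velocity of a perturbation in infinite lattice systems, \emph{J. Stat. Phys.} 19 (1978).

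\bibitem{McC} R.~McCann, Polar factorization of maps on Riemannian manifolds, \emph{Geom. Funct. Anal.} 11 (2001).

\bibitem{Mon} P.~Monmarch\'e, An entropic approach for Hamiltonian Monte Carlo: the idealized case, arXiv:2209.13405.

\bibitem{SZZ} H.~Shen, R.~Zhu and X.~Zhu, A stochastic analysis approach to lattice Yang--Mills at strong coupling, \emph{Comm. Math. Phys.} 400 (2023), arXiv:2204.12737.

\bibitem{Vil} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\end{thebibliography}
\end{document}
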